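# The Size of Representative Sets for Gaussian Kernel SVMs on Dense Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate extreme points support vector machine (AESVM) trains on a weighted subset of the data, whose size has been observed to grow with the parameter $g$ of the Gaussian kernel. We bound how small any such subset can be in a fixed dimension $D$ as $g\to\infty$. Suppose that each class alone fills some fixed cube at spacing $g^{-2/3}$ or finer, that the penalty is not too small, and that the optimal objective is at most $e^{o(g^{1/3})}$. The remaining data are arbitrary. Then, for $0\le\eta\le1$, every kernel expansion within distance $\eta$ of the SVM weight vector has
$$\Omega\big(\min\{(g\log(g/\eta))^{D/2},\ g^{2D/3}\}\big)$$
terms, whatever its centers and signs. In the hard margin regime, weighted subsets attain this bound when the classes are sufficiently fine product grids in two separated boxes with a common cross-section. The grids may be irregular. The exact SVM then has $\Theta(g^{2D/3})$ support vectors, although $O(g^{D/2})$ cells of one kernel width cover the data. We also show that, on dense blocks and at fixed tolerance, the AESVM selection algorithm keeps $\Omega(g^{D/6})$ times more points than necessary.

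## 1. Introduction

Training a kernel SVM on a large dataset is expensive, and a common remedy is to train on a subset. Consider distinct vectors $x_1,\dots,x_N\in[0,1]^D$ with labels $y_i\in\{-1,1\}$, both of which occur. Let $\phi$ be the feature map of the kernel $e^{-g\|x-x'\|^2}$ into its Hilbert space $\mathbb H$. The SVM problem is
$$\min_{w,b}\ F_1(w,b)=\tfrac12\|w\|^2+\frac CN\sum_{i=1}^N l_i(w,b),\qquad l_i(w,b)=\max\{0,\,1-y_i(\langle w,\phi(x_i)\rangle+b)\}.\tag{1}$$
Nandan, Khargonekar and Talathi (2013) replace it by the AESVM problem
$$\min_{w,b}\ F_2(w,b)=\tfrac12\|w\|^2+\frac CN\sum_{i=1}^N\beta_i\,l_i(w,b),\qquad \beta_i\ge0,\quad\sum_i\beta_i=N.\tag{2}$$
The vectors with $\beta_i>0$ form the *representative set*. We denote solutions of the two problems by $(w_1^*,b_1^*)$ and $(w_2^*,b_2^*)$.

Nandan et al. give a condition under which the two solutions are close. They do not bound the size of the representative set, but their experiments show it growing with $g$. Their running time analysis also treats as small the set of points on the smallest enclosing sphere in $\mathbb H$, which their algorithm always keeps.

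*We ask how much of this growth is unavoidable, for any rule that selects points and weights.* Let $M(\eta)$ be the least size of a representative set with $\|w_2^*-w_1^*\|\le\eta$. Strong convexity gives
$$F_1(w,b)-F_1(w_1^*,b_1^*)\ge\tfrac12\|w-w_1^*\|^2 .$$
A lower bound on $M(\eta)$ therefore also limits guarantees on the objective, such as their Corollary 4.

Fix $\kappa>0$. Throughout, $c$ and $A$ are small and large positive constants that depend only on $D$ and $\kappa$, and may change between occurrences. The symbol $\asymp$ denotes equality up to such constants. A subset of a cube is *$h$-dense* if every point of the cube is within distance $h$ of it. Let $g\ge2$ and $B=1+F_1(w_1^*,b_1^*)$. The lower bound uses three assumptions.

- **(A1)** For each class, some axis-parallel cube of side $\kappa$ contains data of that class only, and these data are $h$-dense in it.
- **(A2)** $C/N\ge3(1+|b_1^*|)(2gh^2)^{D/2}$.
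- **(A3)** $\min\{g^{1/3},1/(gh^2)\}\ge A\log(gB)$, for a sufficiently large $A$.

For large $g$, the last two hold whenever the classes are at distance at least $\kappa$, $C/N\ge3$, and $h\le c(g\log g)^{-1/2}$ (Lemma 8). They also allow label noise outside the two cubes.

Our contributions are the following.

- *Lower bound:* Under (A1)–(A3), for $0\le\eta\le1$,
$$M(\eta)\ge c\min\{(g\log(g/\eta))^{D/2},\ g^{2D/3},\ h^{-D}\},$$
where the first term is infinite at $\eta=0$. The bound also holds for synthetic centers and coefficients of either sign (Theorem 4).
- *Tightness:* For separated classes on sufficiently fine product grids with a common cross-section, with $C/N\ge3$ and $g$ large, the bound is attained for all $0\le\eta\le1$ (Corollary 9).
- *Algorithmic consequence:* On a $g^{-2/3}$-dense block, the algorithm DeriveAE of Nandan et al. keeps $\Omega(g^{2D/3})$ points, while $O(g^{D/2})$ suffice at any fixed tolerance (Corollary 10).

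Section 2 reviews earlier work. Sections 3 and 4 prove the lower and upper bounds. Section 5 applies them to DeriveAE, and Section 6 discusses their scope.

## 2. Related Work

Two lines of research bear on this question. One concerns the sparsity of SVMs, and the other concerns optimization problems over measures whose solutions are discrete.

### 2.1 Sparse SVM solutions

*Lower bounds on the number of support vectors* have mostly relied on noise or high dimension. Steinwart (2003) shows that a positive Bayes risk forces linearly many support vectors. Hsu et al. (2021) and Ardeshir et al. (2021) show that every example becomes a support vector when the features are sufficiently high dimensional relative to $N$. Our bound holds for separable data in fixed dimension, with $N$ arbitrarily large. We know of no earlier lower bound in this setting that grows faster than $g^{D/2}$.

*Reduced set methods* approximate the solution using arbitrary centers (Burges, 1996; Joachims and Yu, 2009). Theorem 4 applies to these methods as well. If only classification performance must be preserved, $O(\|w_1^*\|^2)$ terms suffice (Cotter et al., 2013). For separated classes this is $O(g^{D/2})$, so reproducing the solution exactly is polynomially more expensive.

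### 2.2 Discrete optimal measures

*Minimum energy measures* for the Gaussian kernel on an interval have finite support (Chakrabarty and Samorodnitsky, 2018). They are the continuous counterpart of the enclosing sphere of Tax and Duin (2004).

*The amplitude-constrained Gaussian channel* maximizes mutual information over measures on an interval of length $L$. Abbott and Machta (2019) predicted that the optimum has order $L^{4/3}$ atoms. They also suggested that the analogous law is generic in higher dimensions. Dytso et al. (2020) proved an $O(L^2)$ bound by counting complex zeros, and Wang et al. (2025) proved an $\Omega(L\sqrt{\log L})$ bound. The closest work consists of two recent preprints on the support asymptotics of the scalar channel (arXiv:2612.08808 and arXiv:2612.10235). Weighted energies, band-limited tests for gaps, and Gaussian cutoffs also appear there, and we claim neither these devices nor the exponent as new.

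With $L\asymp\sqrt g$, our count is $L^{4D/3}$. Our objective is different, and our lower bound holds in every dimension for irregular finite data, with no symmetry or product structure. Its main step is a weighted energy estimate in the spirit of Agmon (1982), which needs no ordering of the support points. Its last step is a rank argument in the style of Ma et al. (2024) and Wang et al. (2025).

## 3. Analysis of the SVM solution

We first show that the decision function is almost exactly constant deep inside one class. We then show that a sum of few Gaussians cannot be so flat.

In all proofs, coordinates are multiplied by $\sqrt{2g}$. The kernel becomes $k(x-x')$, where $k(x)=e^{-\|x\|^2/2}$. Statements that mention $g$ use the original coordinates. We regard elements of $\mathbb H$ as functions, so that $\phi(x)=k(\cdot-x)$.

Let $\xi$ be a standard Gaussian vector. Then $k(x)=\mathbb E\,e^{i\xi\cdot x}$, and each $u\in\mathbb H$ can be written as $u(x)=\mathbb E[\tilde u(\xi)e^{i\xi\cdot x}]$ with $\mathbb E|\tilde u|^2=\|u\|^2$. For a signed measure $\nu$, we write $\|\nu\|_1$ for its total variation and $\hat\nu(\xi)=\int e^{-i\xi\cdot x}d\nu$.

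### 3.1 Definition of a margin system

The optimality conditions for (1) give $w_1^*=\sum_i\alpha_iy_i\phi(x_i)$, with $0\le\alpha_i\le C/N$ and $\sum_i\alpha_iy_i=0$. The coefficient $\alpha_i$ is zero if the margin of $x_i$ exceeds one, and is $C/N$ if the margin is below one. The support vectors are the points with $\alpha_i>0$.

Strong duality gives $\sum_i\alpha_i=F_1(w_1^*,b_1^*)+\frac12\|w_1^*\|^2>0$. Hence both classes contain a support vector, whose margin is at most one. It follows that
$$\sum_i\alpha_i\le2B,\qquad |b_1^*|\le1+\|w_1^*\|\le1+\sqrt{2B}.\tag{3}$$

We use these conditions inside one cube only. A *margin system* consists of the following:

1. a closed axis-parallel cube $Q$ of side $L$, and a finite $\tau$-dense set $X_Q\subset Q$;
2. a finitely supported signed measure $\mu$ on $\mathbb R^D$ whose restriction to $Q$ is $\sum_{x_i\in X_Q}\alpha_i\delta_{x_i}$, with $\alpha_i\ge0$;
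3. a level $\theta>0$ such that $f=k*\mu-\theta$ satisfies, for every $x_i\in X_Q$,
$$f(x_i)>0\ \Rightarrow\ \alpha_i=0,\qquad f(x_i)<0\ \Rightarrow\ \alpha_i\ge3\theta\tau^D.\tag{4}$$

Let $\Lambda$ be any upper bound on $2$, $L$, $\|\mu\|_1$, $\theta$ and $1/\theta$. Put $\rho=(2\pi)^{-D/2}\theta$, so that $f=k*(\mu-\rho\,dx)$. The function $f$ is bounded by $2\Lambda$ and is $\Lambda$-Lipschitz.

### 3.2 Properties of margin systems

To compare $\mu$ with a uniform measure, we move the uniform measure onto the data. The construction is the standard iteration from irregular sampling (Gröchenig, 1992).

**Lemma 1** *There is a positive measure $\lambda$ with the following properties. On $Q$ it is supported by $X_Q$, with masses $\lambda_i\le\frac32(2\tau)^D$. Outside $Q$ it has a density between $\frac12$ and $\frac32$. The difference $\zeta=\lambda-dx$ satisfies $\|\zeta\|_1\le AL^D$, and $\hat\zeta(\xi)=0$ for $\|\xi\|\le c/\tau$. Consequently,*
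$$\Big|\int u\,d\zeta\Big|\le AL^De^{-c/\tau^2}\|u\|\qquad(u\in\mathbb H).\tag{5}$$

**Proof** Partition $Q$ into measurable cells $Q_i$, each within distance $\tau$ of $x_i\in X_Q$. For a bounded function $r$, let
$$\sigma_r=\sum_i\Big(\int_{Q_i}r\Big)\delta_{x_i}-r\mathbf 1_Q\,dx .$$
Fix a real Schwartz function $\psi$ with $\hat\psi=1$ on the unit ball, and put $\psi_\omega(x)=\omega^D\psi(\omega x)$. If $\omega\tau\le1$, the mean value theorem gives
$$\|\psi_\omega*\sigma_r\|_\infty\le\|r\|_\infty\,\tau\int\sup_{\|v\|\le\tau}\|\nabla\psi_\omega(x+v)\|\,dx\le A\omega\tau\|r\|_\infty .$$
Choose $\omega=c/\tau$ so that $A\omega\tau\le\frac13$. A Neumann series then solves $r+\psi_\omega*\sigma_r=1$, with $\|r-1\|_\infty\le\frac12$.

Set $\lambda=r\,dx+\sigma_r$. Then $\zeta=\sigma_r-\psi_\omega*\sigma_r$, which gives the stated properties. Finally, Cauchy–Schwarz gives $|\int u\,d\zeta|\le\|u\|\,\|\zeta\|_1\Pr(\|\xi\|>\omega)^{1/2}$, and (5) follows. ∎

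The next theorem is the source of the exponent.

**Theorem 2** *In a margin system, suppose that $x_0+[-R,R]^D\subset Q$, and let $U=\min\{R^{2/3},\tau^{-2}\}$. Then*
$$|f(x_0)|\le\Lambda^Ae^{-cU}.$$

**Proof** We may assume $x_0=0$ and $U\ge1$. Call a quantity *negligible* if its absolute value has a bound of the form $\Lambda^Ae^{-cU}$. Write $x^{(j)}$ for the coordinates of $x$, and set
$$a=U^{-1/2},\qquad\chi(x)=\Big(\sum_{j=1}^D\cosh ax^{(j)}\Big)^{-1},\qquad\nu=\mu-\rho\lambda .$$
We have $\chi\le\min\{1,2e^{-a\|x\|_\infty}\}$ and $1/a\le L$. Lemma 1 therefore gives $\int\sqrt\chi\,d|\nu|\le\Lambda^A$.

*Step 1: the weighted energy is almost nonnegative.* The weight $\chi$ satisfies the identity
$$\frac{\chi(x)+\chi(z)}2=\chi(x)\chi(z)\sum_j\cosh\frac{a(x^{(j)}+z^{(j)})}2\,\cosh\frac{a(x^{(j)}-z^{(j)})}2 .$$
Completing the square gives
$$k(x)\cosh\frac{ax^{(j)}}2=e^{a^2/8}\,\mathbb E\Big[\cos\frac{a\xi^{(j)}}2\;e^{i\xi\cdot x}\Big].$$
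Define $d\nu_{j,\pm}=e^{\pm ax^{(j)}/2}\chi\,d\nu$. Since $e^{\pm ax^{(j)}/2}\chi\le\sqrt{2\chi}$, these measures have total variation at most $\Lambda^A$. Symmetrizing the double integral and using both identities, we obtain
$$\int\chi\,(k*\nu)\,d\nu=\frac{e^{a^2/8}}2\sum_{j,\pm}\mathbb E\Big[\cos\frac{a\xi^{(j)}}2\;|\hat\nu_{j,\pm}(\xi)|^2\Big]\ge-\Lambda^Ae^{-\pi^2U/2}.\tag{6}$$
The inequality holds because the cosine is nonnegative for $|\xi^{(j)}|\le\pi/a$.

*Step 2: $f$ is small on the data.* The difference $f-k*\nu=\rho\,k*\zeta$ is uniformly negligible, by (5). Outside $Q$ we have $\chi\le\sqrt2e^{-aR/2}\sqrt\chi$, and $aR\ge U$. Thus (6) implies
$$\int_Q\chi f\,d\nu\ge-\Lambda^Ae^{-cU}.$$
On the other hand, $\rho\lambda_i\le\frac32\theta\tau^D$. Condition (4) then gives
$$f(x_i)(\alpha_i-\rho\lambda_i)\le-\rho\lambda_i|f(x_i)|\qquad(x_i\in X_Q).$$
Multiply by $\chi(x_i)$ and sum. Since $1/\rho\le A\Lambda$, it follows that $\int_Q\chi|f|\,d\lambda$ is negligible.

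*Step 3: $f$ is small between the data.* As $a\le1$, we have $k\le A\chi$. Step 2 and the Gaussian tail outside $Q$ show that $\int f^2k\,d\lambda$ is negligible.

Both $f$ and $k$ have the form $\int e^{i\xi\cdot x}dm(\xi)$ with $\int e^{\|\xi\|^2/4}d|m|\le A\Lambda$. The measure representing $f^2k$ is a convolution of three such measures. Its variation outside the ball of radius $\omega$ is therefore at most $A\Lambda^3e^{-\omega^2/12}$. By Lemma 1, $\int f^2k\,d\zeta$ is negligible, and hence so is $\int f^2k\,dx$.

Finally, $|f|\ge|f(0)|/2$ on the ball of radius $|f(0)|/(2\Lambda)\le1$ about the origin. Thus $|f(0)|^{D+2}$ is negligible, which proves the theorem. ∎

Flatness forces support points to occur throughout the interior of the cube.

**Corollary 3** *In Theorem 2, suppose that $U\ge A\log\Lambda$ for a sufficiently large $A$. Then $\mu$ has an atom in $Q$ within distance $A/\sqrt U$ of $x_0$.*

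**Proof** Take $x_0=0$. Applying Theorem 2 throughout $[-R/2,R/2]^D$ gives $\int|f|k\,dx\le\rho e^{-c_0U}$ for some constant $c_0>0$.

Put $d\nu_1(z)=e^{-\|z\|^2/4}(d\mu-\rho\,dz)$. The identity $k(x-z)k(x)=e^{-\|x-z/2\|^2}e^{-\|z\|^2/4}$ yields
$$|\hat\nu_1(\xi)|=\pi^{-D/2}e^{\|\xi\|^2}|\widehat{fk}(2\xi)|\le\rho e^{-c_0U/2}\qquad\text{for }\|\xi\|\le\omega:=\sqrt{c_0U/2}.$$
Choose a nonzero real Schwartz function $\psi_0$ whose Fourier transform is supported in the ball of radius $\frac12$. Fix $r$ so large that $\psi(z)=(r^2-\|z\|^2)\psi_0(z)^2$ has positive integral. Fourier inversion gives
$$\Big|\int\omega^D\psi(\omega z)\,d\nu_1(z)\Big|\le A\omega^D\rho e^{-c_0U/2}.\tag{7}$$

Suppose that no atom in $Q$ lies within $r/\omega$ of the origin. Then the atoms in $Q$ contribute at most zero to this integral. Those outside $Q$ contribute at most $A\omega^D\Lambda e^{-R^2/4}$. The uniform part contributes $-\rho\int\psi(z)e^{-\|z\|^2/(4\omega^2)}dz\le-c\rho$. This contradicts (7) when $U\ge A\log\Lambda$. ∎

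### 3.3 Lower bound on the representative set

**Theorem 4** *Assume (A1)–(A3), and let $0\le\eta\le1$.*

1. *If $w=\sum_{t=1}^M\gamma_t\phi(z_t)$ satisfies $\|w-w_1^*\|\le\eta$, with arbitrary $\gamma_t\in\mathbb R$ and $z_t\in\mathbb R^D$, then*
$$M\ge c\min\{(g\log(g/\eta))^{D/2},\ g^{2D/3},\ h^{-D}\}.$$
*In particular, this is a lower bound on $M(\eta)$.*
2. *For one of the two cubes in (A1), every point of the concentric cube of half the side is within $A\max\{g^{-2/3},h\}$ of a support vector.*

**Proof** Exchange the labels if necessary so that $b_1^*\le0$. Let $Q$ be the positive cube, and translate its center to the origin. Take
$$\mu=\sum_i\alpha_iy_i\delta_{x_i},\qquad\theta=1-b_1^*\ge1,\qquad L=\kappa\sqrt{2g},\qquad\tau=h\sqrt{2g}.$$
By (A2) this is a margin system, and by (3) we can take $\Lambda=(gB)^A$. Assumption (A3) and Corollary 3 give the second statement.

Put $U_0=\min\{g^{1/3},1/(gh^2)\}$. Theorem 2 and (A3) give a constant $c_1>0$ with
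$$|w_1^*(x)-\theta|\le e^{-c_1U_0}\qquad(x\in[-L/4,L/4]^D).\tag{8}$$
Let $U=\min\{U_0,\log(g/\eta)\}$, and define $s>0$ by $D\pi^2/s^2=\min\{c_1,\frac14\}\,U$. Since (A3) forces $g$ and $U_0$ to be large, we have $s\le1$.

Consider the grid $s\mathbb Z^D\cap[-L/8,L/8]^D$, which has $n\ge c(gU)^{D/2}$ points. To a function $u$ associate the $n\times n$ matrix
$$W(u)_{pq}=u(p+q)\,k(p-q),$$
indexed by the grid. Because
$$k(p+q-z)\,k(p-q)=e^{-\|p-z/2\|^2}e^{-\|q-z/2\|^2},$$
each $W(\phi(z))$ has rank one. Hence $W(w)$ has rank at most $M$.

We next bound the smallest eigenvalue of $W(w_1^*)$. For a vector $v$ on the grid, $v^TW(1)v=\mathbb E|\sum_pv_pe^{i\xi\cdot p}|^2$. Restricting the expectation to $[-\pi/s,\pi/s]^D$ and using Parseval's identity shows that
$$\lambda_{\min}(W(1))\ge\ell:=(\sqrt{2\pi}/s)^De^{-D\pi^2/(2s^2)}.$$
Also $\Gamma:=\sum_{z\in s\mathbb Z^D}k(z)\le(2\sqrt{2\pi}/s)^D$. By (8), the symmetric matrix $W(w_1^*)-\theta W(1)$ has absolute row sums at most $\Gamma e^{-c_1U_0}\le\ell/2$. Therefore $\lambda_{\min}(W(w_1^*))\ge\ell/2$.

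Put $u=w-w_1^*$. The Gram matrix of $s\mathbb Z^D$ has norm at most $\Gamma$, so $\sum_{z\in s\mathbb Z^D}u(z)^2\le\Gamma\eta^2$. The map $(p,q)\mapsto(p+q,p-q)$ is injective, and hence $\|W(u)\|_F^2\le\Gamma^2\eta^2$. The Eckart–Young theorem gives $(n-M)\ell^2/4\le\Gamma^2\eta^2$. Thus
$$n-M\le4^{D+1}e^{U/4}\eta^2\le4^{D+1}g^{1/4}\le n/2 .$$
This proves the bound on $M$. It applies to $M(\eta)$ because $w_2^*$ lies in the span of the features of the representative set. ∎

The assumptions do not require separable data, since $B\le1+C$ and (3) controls the bias. For example, fix $C/N$, as in the grid search of Nandan et al. Draw the data independently from a distribution that has a pure cube of each class, with density bounded below on both cubes. With high probability (A1) holds with $Nh^D=O(\log N)$. For large $g$, (A2) and (A3) then hold whenever $N\ge g^{D+1}$ and $\log N=o(g^{1/3})$.

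## 4. Construction of small representative sets

Two constructions match Theorem 4. Moment matching gives its first term, and the support vectors themselves give its second.

### 4.1 Approximate solutions

The following is a routine application of Carathéodory's theorem to the optimality conditions.

**Theorem 5** *For every dataset and $0<\eta\le1$,*
$$M(\eta)\le A\big(g\log(gB/\eta)+\log^2(gB/\eta)\big)^{D/2}.$$

**Proof** Let $T=A\log(gB/\eta)$ and $P=\sqrt{2g}+\sqrt T$. Poisson summation gives
$$\sum_{n\in\mathbb Z^D}k(z+Pn)=(2\pi)^{D/2}P^{-D}\sum_{\xi\in(2\pi/P)\mathbb Z^D}e^{-\|\xi\|^2/2}e^{i\xi\cdot z}.$$
Thus, for $\|z\|_\infty\le\sqrt{2g}$, the function $k(z)$ is within $Ae^{-T/4}$ of the part of this series with $\|\xi\|\le\sqrt T$. That part has at most $A(P\sqrt T)^D$ frequencies.

By Carathéodory's theorem, there are weights $\beta_i\ge0$, at most $A(P\sqrt T)^D$ of them nonzero, that preserve the sums over $i$ of
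$$1,\qquad\alpha_i,\qquad\alpha_iy_ie^{i\xi\cdot x_i}$$
for all these frequencies, including $\xi=0$. Put $\bar w=\sum_i\beta_i\alpha_iy_i\phi(x_i)$. Expanding the squared norm and using (3) gives $\|w_1^*-\bar w\|^2\le AB^2e^{-T/4}\le\eta^2/4$.

The vector $-\alpha_iy_i(\phi(x_i),1)$ is a subgradient of $(C/N)l_i$ at $(w_1^*,b_1^*)$. Since $\sum_i\beta_i\alpha_iy_i=0$,
$$F_2(w,b)\ge F_2(w_1^*,b_1^*)+\langle w_1^*-\bar w,\,w-w_1^*\rangle+\tfrac12\|w-w_1^*\|^2 .$$
Evaluating at $(w_2^*,b_2^*)$ gives $\|w_2^*-w_1^*\|\le2\|w_1^*-\bar w\|\le\eta$. ∎

### 4.2 Exact solutions on the line

In this subsection $D=1$. We show that $f$ cannot be much flatter than Theorem 2 says, and then count its zeros. We use two published facts.

First, $\mathbb H$ consists of the entire functions $v$, real on $\mathbb R$, for which
$$\|v\|^2=\frac1\pi\iint|v(t+is)|^2e^{-2s^2}\,dt\,ds\tag{9}$$
is finite (Steinwart et al., 2006).

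Second, for $p,q\in\mathbb R^n$ and $\Delta(p)=\prod_{i<j}(p_j-p_i)$,
$$\frac{\det[e^{p_iq_j}]}{\Delta(p)\Delta(q)}=\Big(\prod_{j=1}^{n-1}j!\Big)^{-1}\int e^{\operatorname{tr}(\operatorname{diag}(p)\,O\operatorname{diag}(q)\,O^*)}\,dO,\tag{10}$$
where $dO$ is Haar probability measure on the unitary group (Harish-Chandra, 1957; Itzykson and Zuber, 1980). In particular, the left side extends to a smooth positive function of all real tuples.

For a tuple $p$, let $\mathbb H_p$ be the span of the divided differences $\phi[p_1],\dots,\phi[p_1,\dots,p_n]$, and let $\Phi(p)$ be their exterior product. The orthogonal complement of $\mathbb H_p$ consists of the functions that vanish on $p$ with multiplicity. With the determinant inner product on exterior powers,
$$G(p,q):=\langle\Phi(p),\Phi(q)\rangle=\frac{\det[k(p_i-q_j)]}{\Delta(p)\Delta(q)}.$$
Repeated entries are interpreted by continuity. By (10), $G$ is smooth and positive. Neither $\Phi(p)$ nor $\mathbb H_p$ depends on the order of the entries.

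The next lemma is a quantitative form of total positivity. Its sign argument is classical (Karlin, 1968).

**Lemma 6** *For all $p,q\in\mathbb R^n$,*
$$G(p,q)\ge e^{-\|p-q\|^2/2}\,\|\Phi(p)\|\,\|\Phi(q)\|.$$

**Proof** Let $J_{ij}=\partial_{p_i}\partial_{q_j}\log G$. We claim that $J$ is doubly stochastic. Delete $p_i$ and $q_j$ to obtain tuples $p'$ and $q'$, and let juxtaposition denote appending entries. Sylvester's determinant identity, divided by the Vandermonde factors, reads
$$G(p's,q't)\,G(p's',q't')-G(p's,q't')\,G(p's',q't)=(s'-s)(t'-t)\,G(p',q')\,G(p'ss',q'tt').$$
Letting $s'\to s$ and $t'\to t$ gives $J_{ij}\ge0$. Moreover,
$$G(p,q+t\mathbf 1)=G(p,q)\exp\Big(t\sum_ip_i-t\sum_jq_j-\frac{nt^2}2\Big).$$
So every row of $J$ sums to one, and by symmetry so does every column. Hence $J$ has operator norm at most one.

With $d=q-p$, we conclude that
$$\log\frac{G(p,p)G(q,q)}{G(p,q)^2}=\int_0^1\!\!\int_0^1d^TJ(p+sd,\,p+td)\,d\;ds\,dt\le\|d\|^2 .\qquad∎$$

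**Theorem 7** *Consider a margin system with $Q=[0,L]$ and $\Lambda=L^2$, in which $f\ge0$ on $X_Q$ and $\mu\le0$ outside $Q$. If $L\ge A$ and $\tau\le cL^{-1/3}$, then $f$ has at most $AL^{4/3}$ zeros in $Q$.*

**Proof** Let $S$ be the set of atoms of $\mu$ in $Q$, and let $Z$ be the multiset of zeros of $f$ in $Q$. Then $S\subset Z$. The multiset $Z$ is finite because $f$ is entire and tends to $-\theta$ along $\mathbb R$. Put $I=[L+L^{1/3},L+L^{1/3}+1]$. Steps 1–3 use only $\tau\le L^{-1/3}$, so their constants do not depend on the final choice of $c$.

*Step 1: the gaps of $S$ are small.* By Corollary 3, a point of $Q$ at distance $d\ge L^{1/3}$ from the nearer endpoint is within $Ad^{-1/3}$ of $S$. For $x\in I$, the rest of $[0,x]$ has length $O(L^{1/3})$ and lies within $O(L^{1/3})$ of $S$. Hence the squared lengths of the intervals into which $S$ divides $[0,x]$ sum to at most
$$4\int_0^x\operatorname{dist}(t,S)\,dt\le AL^{2/3}.\tag{11}$$

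*Step 2: a test function with known signs.* One of the polynomials $\pm\prod_{z\in Z}(t-z)$ has the same sign as $f$ throughout $Q$. Multiply it by $t$ if it is negative for $t<0$, and by $L-t$ if it is negative for $t>L$. The resulting polynomial $\Pi$ vanishes on $S$, and is nonnegative on $X_Q$ and outside $Q$. Its zeros form a multiset $Z'$, which is $Z$ together with a set $E\subset\{0,L\}$.

Fix any $t_0\in Q$. Let $Z''$ be $Z$ together with $|E|+1$ copies of $t_0$. Define $u\in\mathbb H$ by
$$\langle u,v\rangle=\pm\frac{\langle\Phi(Z')\wedge v,\ \Phi(Z'')\rangle}{\|\Phi(Z')\|\,\|\Phi(Z'')\|}\qquad(v\in\mathbb H),$$
where the sign is the leading coefficient of $\Pi$. Then $\|u\|\le1$ and $u\in\mathbb H_{Z''}$. Newton's interpolation formula gives
$$\Phi(Z')\wedge\phi(x)=\prod_{z\in Z'}(x-z)\;\Phi(Z'x).$$
Since $G>0$, the function $u$ has the same sign as $\Pi$ at every real point.

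*Step 3: $u$ is not too small on $I$.* Fix $x\in I$, and let $p$ and $q$ list $Z'x$ and $Z''$ in increasing order. Lemma 6 gives
$$u(x)\ge e^{-\|p-q\|^2/2}\operatorname{dist}(\phi(x),\mathbb H_{Z'}).\tag{12}$$
Let $T_1\le T_2\le\cdots$ list $Z$ together with all the added points. Each of $p$ and $q$ arises from this list by deleting $m=|E|+1\le3$ entries. Thus $p_i,q_i\in[T_i,T_{i+m}]$. The list contains $S$ and lies in $[0,x]$, so (11) gives
$$\|p-q\|^2\le9\sum_i(T_{i+1}-T_i)^2\le AL^{2/3}.$$

To bound the distance in (12), note that
$$|f(t+is)|\le2\Lambda e^{s^2/2}.\tag{13}$$
By (9) and (13), the function
$$v(t)=f(t)\,e^{-(t-x)^2/4}\prod_{z\in E}(t-z)$$
belongs to $\mathbb H$, with norm at most $L^A$. It vanishes on $Z'$, so it is orthogonal to $\mathbb H_{Z'}$. Also $f(x)\le\Lambda e^{-L^{2/3}/2}-\theta\le-\theta/2$, which gives $|v(x)|\ge\theta/2$. The distance is therefore at least $|v(x)|/\|v\|\ge L^{-A}$. We conclude that $u\ge e^{-AL^{2/3}}$ on $I$.

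*Step 4: $f$ is not too small near $t_0$.* Take $\lambda$ from Lemma 1. The measure $\mu-\rho\lambda$ is nonpositive off $S$, and is at most $-\frac\rho2\,dx$ on $I$. It is carried by $X_Q$ and the complement of $Q$, where $u\ge0$, and $u$ vanishes on $S$. Consequently,
$$-\int u\,d(\mu-\rho\lambda)\ge e^{-AL^{2/3}}.$$
Now choose the constant in $\tau\le cL^{-1/3}$ small enough. By (5), the same bound holds with $dx$ in place of $\lambda$, after increasing $A$.

Put $\chi_0(t)=\big(1+(t-t_0)^2/4\big)e^{-(t-t_0)^2/4}$. Then $f\chi_0\in\mathbb H$ by (9) and (13). Since $\chi_0-1$ has a zero of order four at $t_0$, the functions $f\chi_0$ and $f$ agree on $Z''$ with multiplicity. Write $u=\sum_{z,j}u_{zj}\,\partial_z^j\phi(z)$, where $j$ is less than the multiplicity of $z$ in $Z''$. Then
$$\int u\,d(\mu-\rho\,dx)=\sum_{z,j}u_{zj}f^{(j)}(z)=\langle u,f\chi_0\rangle .$$
It follows that
$$\|f\chi_0\|\ge e^{-AL^{2/3}}.\tag{14}$$

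*Step 5: counting zeros.* By (13), the integrand in (9) for $f\chi_0$ at $z=t+is$ is at most
$$4\Lambda^2(1+|z-t_0|^2)^2e^{-|z-t_0|^2/2}.$$
Take $r=A_1L^{1/3}$ with $A_1$ a large constant. The region $|z-t_0|>r$ then accounts for less than half of the squared norm in (14). The integral of $|\chi_0|^2e^{-2s^2}$ is a constant, so some $z_0\in\mathbb C$ with $|z_0-t_0|\le r$ satisfies $|f(z_0)|\ge e^{-AL^{2/3}}$.

Apply Jensen's formula to the discs of radii $2r$ and $4r$ about $z_0$. The number of zeros in $[t_0-r,t_0+r]$ is at most
$$\log_2\frac{2\Lambda e^{25r^2/2}}{|f(z_0)|}\le AL^{2/3}.$$
Since $t_0$ was arbitrary and $O(L^{2/3})$ such intervals cover $Q$, the theorem follows. ∎

### 4.3 Combining the bounds

We first check the hypotheses for separated classes and for enclosing spheres.

**Lemma 8** *Let $g\ge A$.*

1. *Suppose that the classes are at distance at least $\kappa$ and that $C/N\ge3$. Then the hard margin solution solves (1). It satisfies $\alpha_i<3$, $B\le Ag^{D/2}$, and $cg^{-D/2}\le1\pm b_1^*\le2$.*
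2. *Every nonempty finite set in $[0,1]^D$ has coefficients $\alpha_i\ge0$, with sum at most $Ag^{D/2}$, such that $v=\sum_i\alpha_i\phi(x_i)$ is at least one on the set. Equality holds exactly at the points on the smallest enclosing sphere in $\mathbb H$, and these include all points with $\alpha_i>0$.*

**Proof** The hard margin solution $(w,b)$ exists because the Gram matrix is nonsingular. Each class has total dual weight $m=\frac12\|w\|^2$. Two points of opposite classes give $2\le\sqrt2\|w\|$, so $m\ge1$.

The rescaled data lie in $O(g^{D/2})$ unit cubes. Hence there is a positive support vector at which the positive terms of $w$ sum to at least $cmg^{-D/2}$. The negative terms there have total size at most $me^{-g\kappa^2}$. Thus $1-b\ge cmg^{-D/2}$, and likewise $1+b\ge cmg^{-D/2}$. Adding these inequalities gives $m\le Ag^{D/2}$. The margin equation at any support vector now gives $\alpha_i\le2+me^{-g\kappa^2}<3$. So the optimality conditions for (1) hold, with objective value $m$.

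For the second part, the center $z$ of the smallest enclosing sphere is a convex combination of features on that sphere. All features have norm one, so the points on the sphere are those that minimize $z(x_i)$. Averaging with the convex weights shows that the minimum is $\|z\|^2>0$. Take $v=z/\|z\|^2$. The same argument with unit cubes bounds its total weight. ∎

Call a dataset a *two-box grid* if its classes are
$$S^+\times S_2\times\dots\times S_D\qquad\text{and}\qquad S^-\times S_2\times\dots\times S_D .$$
Here each factor is a finite subset of $[0,1]$ of diameter at least $\kappa$, and the convex hulls of $S^+$ and $S^-$ are at distance at least $\kappa$. The factors need not be equally spaced.

**Corollary 9** *Let $g\ge A$ and $C/N\ge3$.*

1. *If the classes are at distance at least $\kappa$ and (A1) holds with $h=g^{-2/3}$, then*
$$M(\eta)\asymp(g\log(g/\eta))^{D/2}\qquad(e^{-g^{1/3}}\le\eta\le1).$$
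2. *For a two-box grid whose factors have consecutive gaps at most $cg^{-2/3}$,*
$$M(\eta)\asymp\min\{(g\log(g/\eta))^{D/2},\ g^{2D/3}\}\qquad(0\le\eta\le1).$$
*The number of support vectors is $\asymp g^{2D/3}$, however large $N$ is.*

**Proof** In both cases (A1) holds with $h=g^{-2/3}$, and Lemma 8 gives (A2) and (A3). Theorem 4 gives the lower bounds, including the bound on the number of support vectors. Theorem 5 gives the upper bounds when $\eta\ge e^{-g^{1/3}}$.

It remains to represent the exact solution for a two-box grid. Let $(v_1,b)$ be the one-dimensional hard margin solution for $S^\pm$. Apply Theorem 7 to the convex hull of each class, changing signs for the negative class. Lemma 8 and (3) allow $\Lambda=L^2$. Thus $v_1$ has at most $Ag^{2/3}$ terms. For $j\ge2$, let $v_j$ be the function from the second part of Lemma 8 for $S_j$. Theorem 7 with $\theta=1$ gives the same bound for $v_j$.

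The Gaussian kernel factors over coordinates, so
$$w(x)=\prod_{j=1}^Dv_j(x^{(j)})$$
is an expansion over at most $Ag^{2D/3}$ data points. Its coefficients have the signs of the labels and sum to zero. Since $1\pm b>0$ and $v_j\ge1$ on $S_j$, we have $w\ge1-b$ on the positive class and $w\le-1-b$ on the negative class. Equality holds at the centers of the expansion. Hence $(w,b)$ is the hard margin solution, and $w=w_1^*$.

Give these centers equal weights summing to $N$. Each weight is at least one, so the optimality conditions for (2) hold with the same coefficients. Therefore $M(0)\le Ag^{2D/3}$. ∎

For $D=1$ there is no product restriction. The second statement holds with high probability for $N\gg g^{2/3}\log g$ independent samples from two separated intervals, one per class, with density bounded below.

## 5. Evaluation of DeriveAE

A set of *approximate extreme points* of a block is a smallest subset whose convex hull in $\mathbb H$ is within squared distance $\epsilon$ of every point of the block. DeriveAE is the procedure of Nandan et al. for finding one. It starts from the output of SphereSet, which consists of all points on the smallest enclosing sphere, and it never removes these points.

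**Corollary 10** *Let $g\ge A$ and $0<\epsilon\le1$. On every block that is $g^{-2/3}$-dense in $[0,1]^D$, DeriveAE returns at least $cg^{2D/3}$ points. A set of approximate extreme points of the block has at most $A(g/\epsilon)^{D/2}$ points.*

**Proof** The second part of Lemma 8 gives a margin system with $\theta=1$. By Corollary 3, the balls of radius $Ag^{-2/3}$ about its atoms cover $[\frac14,\frac34]^D$. There are therefore at least $cg^{2D/3}$ atoms, and SphereSet returns all of them.

For the upper bound, $\|\phi(x)-\phi(x')\|^2\le2g\|x-x'\|^2$ in the original coordinates. It suffices to keep one point from each occupied cell of a grid of side $\sqrt{\epsilon/(2gD)}$. ∎

For example, take a regular grid of $V$ points and $g\asymp V^{3/(2D)}$. At fixed $\epsilon$, DeriveAE keeps a constant fraction of the block, although $O(V^{3/4})$ points suffice.

## 6. Discussion

*Under (A1)–(A3), no rule for choosing points or weights can beat the bound of Theorem 4.* On fine two-box grids, that bound describes the whole trade-off for $\eta\le1$. The number of points needed per kernel width, in each coordinate, grows like $\sqrt{\log(g/\eta)}$ until it reaches order $g^{1/6}$. At that order the solution can be reproduced exactly.

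The support vectors also fill the interior of a class. A method that keeps only points near the decision boundary therefore cannot recover the exact solution on such data.

The exact upper bound needs some restriction when $D\ge2$. The dual solution is unique, so a planar dataset that is invariant under a rotation of order $n$ has at least $n$ support vectors. Thus $g^{2D/3}$ is the least possible order on dense separated data, and some datasets need more. We do not know whether random samples attain it when $D\ge2$.

These results are asymptotic in $g$, with constants that depend on $D$ and $\kappa$. They make no numerical prediction for the values $g\le4$ tested by Nandan et al. They concern closeness to the SVM solution, and comparable classification accuracy can require fewer points.
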